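\documentclass[letterpaper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\boldsymbol}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\gd}{\mathrm{GD}}
\newcommand{\sam}{\mathrm{SAM}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\bias}{\mathrm{Bias}^2}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\error}{\mathrm{Error}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\KX}{\B{K}_{\B{X}}}
\newcommand{\yh}{\hat{\B{y}}}
\newcommand{\yt}{\tilde{\B{y}}}

\title{On the Bias and Variance of Sharpness-Aware Minimization:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

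\begin{document}
\maketitle

\begin{abstract}
Behdin and Mazumder computed the exact bias and variance of Sharpness-Aware Minimization (SAM) for ReLU networks with a fixed activation pattern and for regression with a possibly indefinite kernel. They deduced conditions under which SAM predicts better than Gradient Descent (GD). We derive both bias-variance theorems from one scalar recursion for the residual, in the manner of the classical analysis of $L_2$ boosting. The proof never solves for the weights and inverts no matrix, so the original row-space and rank assumptions can be dropped. The comparisons with GD follow by summing one inequality, under a weaker restriction on the number of iterations. We also show by example that two conditions used tacitly in the original proofs cannot be omitted.
\end{abstract}

\section{Introduction}
Sharpness-Aware Minimization (SAM)~\citep{foret} evaluates each gradient a short distance uphill from the current iterate. It was designed to favor flat minima, and it often improves the test accuracy of neural networks. Behdin and Mazumder~\citep{bm} gave a statistical account of this improvement. Their main result is an exact formula for the bias and variance of every SAM iterate, stated once for ReLU networks and once for kernel regression~\citep[Theorems~3 and~4]{bm}. From it they obtain a range of iterations on which SAM has no larger prediction error than Gradient Descent (GD)~\citep[Propositions~1 and~2]{bm}. The purpose of this paper is to prove these results more simply.

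\textbf{Related Work.} We know of no proof of these theorems other than the one in~\citep{bm}, which works with the weights. It unrolls an affine recursion, sums a matrix geometric series, inverts the nonzero singular values, and evaluates the error as a quadratic form in the weights by a trace computation. For kernels, it first establishes a representer theorem and a recursion for the coefficients, and then repeats the calculation with the inverse Gram matrix.

The ideas that replace these steps come from earlier work. Following the residual of an iterative least-squares method through the spectrum is the standard analysis of the Landweber iteration~\citep{landweber}. B\"uhlmann and Yu~\citep{by} obtained the exact bias and variance of $L_2$ boosting in this way; see also~\citep[Theorem~2.1 and Lemma~2.2]{chm}, where divergence for indefinite smoothers is studied as well. Raskutti, Wainwright and Yu~\citep{rwy} analyze kernel GD through the eigen-coordinates of its fitted values. For SAM, Agarwala and Dauphin~\citep[Eq.~(7)]{ad} observed that the residual evolves, to leading order, under the modified kernel $\B{G}+\rho\B{G}^2$, where $\B{G}$ is the tangent kernel. That SAM can be stable along directions of negative curvature is known from~\citep{kim,sde}.

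\textbf{Summary of Results and Approach.} The error in~\citep{bm} depends only on the $n$ fitted values, so we track only these. Along an eigenvector of the Gram matrix with eigenvalue $\lambda$, the ascent step multiplies the residual by $1+\rho\lambda$. A full SAM step therefore multiplies it by $\beta=1-\eta\lambda(1+\rho\lambda)$. The initial residual is signal plus noise, so after $k$ steps the prediction error in this direction is
\[
\beta^k(\text{signal}+\text{noise})-\text{noise}.
\]
Its mean and variance give both theorems.

We claim no novelty for this mechanism. One could also reach the formulas by combining~\citep{ad} with~\citep{by}, viewing SAM as boosting with the smoother $\B{S}=\eta(\B{G}+\rho\B{G}^2)$. That route forms the operator $\B{I}-(\B{I}-\B{S})^k$ and the covariance of the fit, and then diagonalizes them. Projecting first avoids these steps too, though most of the saving over~\citep{bm} comes from discarding the weights. The complete proofs are in Appendix~\ref{app:proofs}. They use no outside result other than the spectral and singular value decompositions.

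\textbf{Our contributions.} \textbf{(i)} We give one short proof of both bias-variance theorems, without the row-space and full-rank assumptions. \textbf{(ii)} We prove both comparisons with GD by summing a termwise bound, which also closes a gap in the original argument for indefinite kernels. \textbf{(iii)} We make explicit two conditions that the original proofs use, and show that the corresponding statements are false without them.

\section{SAM: An Overview}
Fix $\eta>0$ and $\rho\geq0$. As in~\citep{af,bm}, we study SAM without normalization of the inner gradient. For a loss $f$, an iteration consists of an ascent step and a descent step,
\begin{equation}\label{eq:sam}
\tilde{\B{w}}_k=\B{w}_k^{\sam}+\rho\nabla f(\B{w}_k^{\sam}),\qquad
\B{w}_{k+1}^{\sam}=\B{w}_k^{\sam}-\eta\nabla f(\tilde{\B{w}}_k).
\end{equation}
The GD iterates $\B{w}_k^{\gd}$ are obtained with $\rho=0$, the same $\eta$ and the same starting point.

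\subsection{Overview of Results}
The inputs $\B{x}_1,\dots,\B{x}_n\in\R^d$ and the starting point are nonrandom. We observe $\B{y}=\B{y}^*+\B{\epsilon}\in\R^n$, where $\B{y}^*$ is nonrandom, $\E[\B{\epsilon}]=\B{0}$ and $\E[\B{\epsilon}\B{\epsilon}^T]=\sigma^2\B{I}$. For an estimator whose fitted values at the inputs form the vector $\yh$, put
\begin{equation}\label{eq:error}
\bias=\frac1n\|\B{y}^*-\E\yh\|_2^2,\qquad
\var=\frac1n\E\|\yh-\E\yh\|_2^2,\qquad
\error=\frac1n\E\|\B{y}^*-\yh\|_2^2=\bias+\var.
\end{equation}
Each model below has a symmetric $n\times n$ Gram matrix. We write $d_1\geq\dots\geq d_n$ for its eigenvalues and $r$ for the number of positive ones. All results are expressed through the one-step multipliers of GD and SAM,
\begin{equation}\label{eq:mult}
\alpha_i=1-\eta d_i,\qquad \beta_i=1-\eta d_i-\eta\rho d_i^2,
\end{equation}
with the convention $0^0=1$.

\section{Statistical Models}
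We recall the two models of~\citep{bm}.

\subsection{Neural Networks with a Hidden Layer}\label{sec:nn}
For $\B{w}=(\B{w}^{(1)},\dots,\B{w}^{(L)})\in\R^{dL}$, the network and its loss are
\[
\Phi(\B{w};\B{x})=\sum_{l=1}^L\max(0,\B{x}^T\B{w}^{(l)}),\qquad
f(\B{w})=\frac12\sum_{i=1}^n(\Phi(\B{w};\B{x}_i)-y_i)^2.
\]
Let $\B{A}(\B{w})\in\R^{n\times dL}$ be the matrix whose $i$-th row has $l$-th block $\B{x}_i^T$ if $\B{x}_i^T\B{w}^{(l)}>0$, and zero otherwise. The fitted values are $\B{A}(\B{w})\B{w}$. Taking the derivative of the ReLU at zero to be zero, we have
\begin{equation}\label{eq:nn-grad}
\nabla f(\B{w})=\B{A}(\B{w})^T(\B{A}(\B{w})\B{w}-\B{y}).
\end{equation}
Both methods start at $\B{w}_0$, and we write $\B{A}=\B{A}(\B{w}_0)$. The assumptions are as follows.
\begin{enumerate}[leftmargin=*,label=\textbf{(A\arabic*)}]
\item\label{a1} Almost surely, the activation pattern stays fixed during the first $\bar{k}\geq1$ iterations. That is, $\B{A}(\B{w}_k^{\sam})=\B{A}(\B{w}_k^{\gd})=\B{A}$ for $k\leq\bar{k}$, and $\B{A}(\tilde{\B{w}}_k)=\B{A}$ for $k<\bar{k}$.
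\item\label{a2} The signal is $\B{y}^*=\B{A}\bar{\B{w}}$ for some $\bar{\B{w}}$ with $\B{A}(\bar{\B{w}})=\B{A}$.
\end{enumerate}
The displayed form of~\ref{a1} in~\citep{bm} lists only the iterates. The proof there also uses it at the ascent points $\tilde{\B{w}}_k$, since it takes both gradients in~\eqref{eq:sam} from the same quadratic. Section~\ref{sec:examples} shows that the theorem is false unless the assumption is read in this way. Linear regression is covered by the same arguments, with $\B{A}(\B{w})$ constantly equal to the design matrix.

\subsection{Kernel Regression}\label{sec:kernel}
Let $K$ be a symmetric kernel on $\R^d$ with Gram matrix $\KX=[K(\B{x}_i,\B{x}_j)]$, and let $\B{y}^*=\KX\bar{\B{w}}$ for some $\bar{\B{w}}\in\R^n$. The kernel may be indefinite. For a function $h$, set
\begin{equation}\label{eq:kernel-grad}
\nabla\cL[h]=\sum_{i=1}^n(h(\B{x}_i)-y_i)K(\B{x}_i,\cdot).
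\end{equation}
When $K$ is a difference of positive semidefinite kernels, this is the gradient of $\cL[h]=\frac12\sum_i(h(\B{x}_i)-y_i)^2$ in the associated Kre\u{\i}n space~\citep{ong,bm}. We use only the formula. The KernelSAM iteration of~\citep{bm} is
\begin{equation}\label{eq:kernel-sam}
h_0^{\sam}=0,\qquad \tilde h_k=h_k^{\sam}+\rho\nabla\cL[h_k^{\sam}],\qquad
h_{k+1}^{\sam}=h_k^{\sam}-\eta\nabla\cL[\tilde h_k],
\end{equation}
and $h_k^{\gd}$ is the case $\rho=0$. The fitted values of $h$ are $(h(\B{x}_i))_{i=1}^n$. In~\citep{bm}, the quantities~\eqref{eq:error} are indexed by a coefficient vector representing $h_k^{\sam}$, but they are defined by these same fitted values.

\section{Main Results}

\subsection{ReLU Networks}
Here the Gram matrix is $\B{A}\B{A}^T$, and $r$ is the rank of $\B{A}$. Let $\B{A}=\B{V}_1\B{D}_1^{1/2}\B{U}_1^T$ be a thin singular value decomposition, with $\B{D}_1=\diag(d_1,\dots,d_r)$.

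\begin{theorem}[{\citep[Theorem~3]{bm}}]\label{thm:relu}
Assume \ref{a1} and \ref{a2}, and put $\B{u}=\B{U}_1^T(\bar{\B{w}}-\B{w}_0)$. For $0\leq k\leq\bar{k}$,
\[
\bias(\B{w}_k^{\sam})=\frac1n\sum_{i=1}^r\beta_i^{2k}d_iu_i^2,\qquad
\var(\B{w}_k^{\sam})=\frac{\sigma^2}{n}\sum_{i=1}^r(1-\beta_i^k)^2.
\]
The same formulas hold for GD with $\alpha_i$ in place of $\beta_i$. If $\beta_i\geq0$ for all $i\leq r$, then
\[
\bias(\B{w}_k^{\sam})\leq\bias(\B{w}_k^{\gd}),\qquad \var(\B{w}_k^{\sam})\geq\var(\B{w}_k^{\gd}).
\]
\end{theorem}

In~\citep{bm}, the sum in the variance is written as the trace of a diagonal matrix. The statement there also requires $\B{w}_0=\B{U}_1\B{U}_1^T\B{w}_0$ and $0<\beta_i<1$ for $i\leq r$.

To compare total errors in either model, let $\sigma>0$ and $r\geq1$. We use the spectral condition of~\citep{bm},
\begin{equation}\label{eq:cond}
\beta_r>0,\qquad \alpha_r\leq c_0\beta_1,\qquad \alpha_1\geq\sqrt{c_0}\,\beta_r\qquad\text{for some }c_0>1.
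\end{equation}
The inequality $\beta_r>0$ is needed there for the logarithm in~\eqref{eq:old-window} below to be defined. Since $c_0\beta_1\geq\alpha_r\geq\beta_r>0$, and both multipliers are decreasing functions of a positive eigenvalue, \eqref{eq:cond} gives
\begin{equation}\label{eq:order}
0<\beta_1\leq\beta_i\leq\beta_r<1,\qquad 0<\alpha_1\leq\alpha_i\leq\alpha_r<1\qquad(i\leq r).
\end{equation}

\begin{proposition}[{cf.~\citep[Proposition~1]{bm}}]\label{prop:relu}
Assume \ref{a1}, \ref{a2} and~\eqref{eq:cond}, and put $\snr=\|\B{A}(\bar{\B{w}}-\B{w}_0)\|_2^2/(r\sigma^2)$.\footnote{In~\citep{bm} this is printed with the design matrix $\B{X}$ in place of $\B{A}$. The dimensions require $\B{A}$, and the proof there identifies $\B{X}^T\B{X}$ with $\B{A}^T\B{A}$.} Then $\error(\B{w}_k^{\sam})\leq\error(\B{w}_k^{\gd})$ for every $k\leq\bar{k}$ such that
\begin{equation}\label{eq:window}
(\snr+1)\beta_r^{2k}\geq2\beta_1^k.
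\end{equation}
\end{proposition}

\begin{remark}\label{rem:window}
In place of~\eqref{eq:window}, \citep{bm} requires $\snr\geq1$ and
\begin{equation}\label{eq:old-window}
k\leq\frac{\log[2/(\snr+1)]}{\log(\beta_1^2/\beta_r)}.
\end{equation}
The denominator is negative by~\eqref{eq:order}, so~\eqref{eq:old-window} says that $(\snr+1)\beta_1^{2k}\geq2\beta_r^k$. This implies~\eqref{eq:window} because $\beta_1\leq\beta_r$.
\end{remark}

\subsection{Kernel Regression}
Here the Gram matrix is $\KX=\B{U}\diag(d_1,\dots,d_n)\B{U}^T$, with $\B{U}$ orthogonal. Unlike~\citep{bm}, we allow it to be singular.

\begin{theorem}[{\citep[Theorem~4]{bm}}]\label{thm:kernel}
Put $\B{u}=\B{U}^T\bar{\B{w}}$. For every $k\geq0$,
\[
\bias(h_k^{\sam})=\frac1n\sum_{i=1}^n\beta_i^{2k}d_i^2u_i^2,\qquad
\var(h_k^{\sam})=\underbrace{\frac{\sigma^2}{n}\sum_{i:\,d_i>0}(1-\beta_i^k)^2}_{\var^+}
+\underbrace{\frac{\sigma^2}{n}\sum_{i:\,d_i<0}(1-\beta_i^k)^2}_{\var^-}.
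\]
The same formulas hold for GD with $\alpha_i$ in place of $\beta_i$.
\end{theorem}

\begin{proposition}[{cf.~\citep[Proposition~2]{bm}}]\label{prop:kernel}
Assume~\eqref{eq:cond}, and that $0\leq\beta_j\leq1$ whenever $d_j<0$. Put $\snr=\|\KX\bar{\B{w}}\|_2^2/(r\sigma^2)$. If $k$ satisfies~\eqref{eq:window} and $\alpha_j^k\geq2$ whenever $d_j<0$, then $\error(h_k^{\sam})\leq\error(h_k^{\gd})$. Furthermore, as $k\to\infty$, $\error(h_k^{\sam})$ has a finite limit, while $\error(h_k^{\gd})\to\infty$ if $d_n<0$.
\end{proposition}

\begin{remark}
In~\citep{bm}, the conditions on $k$ are~\eqref{eq:old-window} and $k\geq\log2/\log(1+\varepsilon)$, where $\alpha_j\geq1+\varepsilon>1$ whenever $d_j<0$. These imply ours. The statement there asks only for $\beta_j\leq1$, but its proof uses $(1-\beta_j^k)^2\leq1$, which for odd $k$ forces $\beta_j\geq0$. The next section shows that this lower bound is needed.
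\end{remark}

\section{Numerical Examples}\label{sec:examples}
Three small examples account for the places where we depart from the wording or the argument of~\citep{bm}. None is used in the proofs.

\medskip\noindent\textbf{The ascent points must keep the activation pattern:} Let $n=d=L=1$, $x_1=1$, $w_0=1$, $\bar w=3$, $\eta=1/4$ and $\rho=1$, and let $\epsilon=\pm1/2$ with equal probability. The first ascent point is $2-y<0$, where the gradient vanishes. Hence $w_k^{\sam}=1$ for all $k$, while $w_k^{\gd}=y+(3/4)^k(1-y)\geq1$. All iterates and $\bar w$ share one activation pattern, $w_0$ lies in the row space of $\B{A}$, and $\beta_1=1/2$. Yet SAM has squared bias $4$, which exceeds the value $4(9/16)^k$ of GD for every $k\geq1$.

\medskip\noindent\textbf{The bound $\beta_j\geq0$ is needed:} Let $K(\B{x},\B{x}')=tx_1x_1'-x_2x_2'$ on $\R^2$, with the two standard basis vectors as inputs, so that $\KX=\diag(t,-1)$. Take $\eta=\sigma=1$, any $\rho>2$, and $\bar{\B{w}}=(\sqrt2/t,0)$. Then $\snr=2$, $\alpha_2=2$ and $\beta_2=2-\rho<0$. Choose $t>0$ so small that $\beta_1\geq2/3$ and $4t^2<\rho-2$. All printed hypotheses of~\citep[Proposition~2]{bm} hold with $k=1$, $\varepsilon=1$ and $c_0=\alpha_1/\beta_1$. However, Theorem~\ref{thm:kernel} gives
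\[
2\left[\error(h_1^{\gd})-\error(h_1^{\sam})\right]
=\rho t^2\left[3(\alpha_1+\beta_1)-2\right]-\rho(\rho-2)\leq\rho(4t^2-\rho+2)<0.
\]
Thus the lower bound $0$ on $\beta_j$ cannot be replaced by any negative constant. For $\rho>3$ we have $\beta_2<-1$, and the error of SAM diverges as well.

\medskip\noindent\textbf{The positive eigenvalues cannot be treated alone:} The proof of~\citep[Proposition~2]{bm} asserts that SAM is already at least as good as GD on the positive eigenspace. In the preceding example, take instead $t=1/10$, $\rho=2$ and $\bar{\B{w}}=(0,\sqrt2)$. All hypotheses hold for $k=1$, including $\beta_2\geq0$. The positive direction carries no signal, and SAM has strictly larger variance in it. Our proof therefore uses the gain in the negative directions to cover this loss.

\section{Conclusion and Future Work}
Both bias-variance theorems of~\citep{bm} follow from the fact that a SAM step multiplies each eigen-coordinate of the residual by a constant. We have not revisited the results of that paper on sharpness or on stochastic gradients. Our argument needs a Gram matrix that is the same at every step, so mini-batches and changing activation patterns would require further ideas.

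\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proof of Main Results}\label{app:proofs}
In both models, $\yh_k$ and $\yt_k$ denote the fitted values at the $k$-th iterate and at its ascent point.

\subsection{A Preliminary Result}
\begin{lemma}\label{lem:main}
Let $\B{G}$ be a nonrandom symmetric matrix with orthonormal eigenvectors $\B{v}_1,\dots,\B{v}_n$ and eigenvalues $d_1,\dots,d_n$. Suppose that $\yh_0$ is nonrandom and that, almost surely,
\begin{equation}\label{eq:fit}
\yt_m=\yh_m+\rho\B{G}(\yh_m-\B{y}),\qquad
\yh_{m+1}=\yh_m-\eta\B{G}(\yt_m-\B{y})\qquad(0\leq m<k).
\end{equation}
Put $s_i=\B{v}_i^T(\B{y}^*-\yh_0)$. Then $\yh_k$ satisfies
\begin{equation}\label{eq:bv}
n\,\bias=\sum_{i=1}^n\beta_i^{2k}s_i^2,\qquad n\,\var=\sigma^2\sum_{i=1}^n(1-\beta_i^k)^2.
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$, and let $z_m=\B{v}_i^T(\B{y}-\yh_m)$ and $\xi=\B{v}_i^T\B{\epsilon}$. The first equation in~\eqref{eq:fit} gives $\B{v}_i^T(\B{y}-\yt_m)=(1+\rho d_i)z_m$. The second then gives
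\[
z_{m+1}=z_m-\eta d_i(1+\rho d_i)z_m=\beta_iz_m.
\]
Since $z_0=s_i+\xi$,
\[
\B{v}_i^T(\B{y}^*-\yh_k)=z_k-\xi=\beta_i^ks_i-(1-\beta_i^k)\xi.
\]
As $\E\xi=0$ and $\E\xi^2=\sigma^2$, this coordinate has mean $\beta_i^ks_i$ and variance $\sigma^2(1-\beta_i^k)^2$. Summing the squared means and the variances over the orthonormal basis gives~\eqref{eq:bv}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}
\begin{proof}
By~\ref{a1} and~\eqref{eq:nn-grad}, multiplying~\eqref{eq:sam} by $\B{A}$ gives~\eqref{eq:fit} with $\B{G}=\B{A}\B{A}^T$. Complete the columns of $\B{V}_1$ to an orthonormal basis $(\B{v}_i)$, which is an eigenbasis of $\B{G}$. By~\ref{a2}, $\B{y}^*-\yh_0=\B{V}_1\B{D}_1^{1/2}\B{u}$. Thus $s_i=\sqrt{d_i}\,u_i$ for $i\leq r$, while $s_i=0$ and $\beta_i=1$ for $i>r$. Now~\eqref{eq:bv} gives the formulas for SAM and, with $\rho=0$, for GD. The two inequalities hold term by term, because $0\leq\beta_i\leq\alpha_i\leq1$.
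\end{proof}

\subsection{Proof of Proposition~\ref{prop:relu}}
\begin{proof}
By~\eqref{eq:bv}, the error of GD minus that of SAM is $\frac1n\sum_{i=1}^n\Delta_i$, where
\begin{align}
\Delta_i&=s_i^2(\alpha_i^{2k}-\beta_i^{2k})+\sigma^2\left[(1-\alpha_i^k)^2-(1-\beta_i^k)^2\right]\label{eq:delta}\\
&=(s_i^2+\sigma^2)(\alpha_i^{2k}-\beta_i^{2k})-2\sigma^2(\alpha_i^k-\beta_i^k).\nonumber
\end{align}
As in~\citep{bm}, we pass to the extreme positive eigenvalues. Put $\delta=c_0^k-1\geq0$. For $i\leq r$, \eqref{eq:order} and~\eqref{eq:cond} give
\[
\alpha_i^{2k}-\beta_i^{2k}\geq\alpha_1^{2k}-\beta_r^{2k}\geq\delta\beta_r^{2k},\qquad
\alpha_i^k-\beta_i^k\leq\alpha_r^k-\beta_1^k\leq\delta\beta_1^k,
\]
and hence
\begin{equation}\label{eq:term}
\Delta_i\geq\delta\left[(s_i^2+\sigma^2)\beta_r^{2k}-2\sigma^2\beta_1^k\right]\qquad(i\leq r).
\end{equation}
For $i>r$ we have $\Delta_i=s_i=0$. Since $\sum_{i=1}^ns_i^2=r\sigma^2\,\snr$, summation and~\eqref{eq:window} yield
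\begin{equation}\label{eq:sum}
\sum_{i=1}^n\Delta_i\geq\delta r\sigma^2\left[(\snr+1)\beta_r^{2k}-2\beta_1^k\right]\geq0,
\end{equation}
as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}
\begin{proof}
By~\eqref{eq:kernel-grad}, evaluating~\eqref{eq:kernel-sam} at $\B{x}_1,\dots,\B{x}_n$ gives~\eqref{eq:fit} with $\B{G}=\KX$ and $\yh_0=\B{0}$. Let $\B{v}_i$ be the columns of $\B{U}$. Then $s_i=\B{v}_i^T\KX\bar{\B{w}}=d_iu_i$, and $\beta_i=1$ when $d_i=0$. Now~\eqref{eq:bv} gives the formulas for SAM and, with $\rho=0$, for GD.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}
\begin{proof}
Define $\Delta_i$ and $\delta$ as above, now with $s_i=d_iu_i$. Again $\sum_{i=1}^ns_i^2=r\sigma^2\,\snr$, and~\eqref{eq:term} holds because it used only~\eqref{eq:cond}. If $d_j=0$, then $\Delta_j=s_j=0$. If $d_j<0$, then $\alpha_j^k\geq2$ and $0\leq\beta_j^k\leq1$, so the square bracket in~\eqref{eq:delta} is nonnegative and
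\[
\Delta_j\geq3s_j^2\geq\delta\beta_r^{2k}s_j^2.
\]
The last step uses $\delta\beta_r^{2k}\leq\alpha_1^{2k}\leq1$. Adding these bounds to~\eqref{eq:term} gives~\eqref{eq:sum}, which proves the comparison.

For the limits, every $\beta_i$ lies in $[0,1]$. Each sequence $\beta_i^k$ therefore converges, and so does $\error(h_k^{\sam})$ by Theorem~\ref{thm:kernel}. If $d_n<0$, then $\alpha_n>1$ and $\error(h_k^{\gd})\geq\sigma^2(\alpha_n^k-1)^2/n\to\infty$.
\end{proof}

\end{document}
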